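# On the Sharp Dependence of Stability and Generalization on $\beta_2$ in Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability bound of Nguyen, Pham, Reddi and Póczos for Adam with $\beta_1=0$ grows exponentially in $A=(1-\beta_2)T$, where $T$ is the number of iterations. We ask what this quantity actually costs on smooth convex losses, where SGD amplifies no perturbation. The answer depends on the initial loss $M$. For small steps and $A\le e^M$, the worst-case uniform stability equals the bound for SGD multiplied by
$$\Theta(1)\cdot\exp\Big(\Theta\big(\min\{M,\ M^{1/3}A^{2/3}\}\big)\Big).$$
The same law governs the expected generalization error in the small-step, large-sample limit. The upper bounds do not depend on the dimension, and the lower bounds hold in dimension four.

## 1 Introduction

On a smooth convex loss, a small gradient step does not increase the distance between two points. For this reason, $T$ steps of SGD with step size $\eta$ on $n$ examples have uniform stability $O(\eta T/n)$ [2]. Adaptive methods such as RMSProp and Adam [3] fall outside this argument, because a change in the iterate alters the preconditioner, which then moves the iterate again.

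Nguyen et al. [1] analyzed this feedback by treating the iterate and the second-moment estimate as one system. Their bound contains a factor $\exp(O((1-\beta_2)T))$, from which they concluded that a larger $\beta_2$ makes the method more stable. They also pointed out that the bound is loose. This leaves a natural question: *does the worst-case generalization error really depend on $\beta_2$, and through what function?* We answer it for convex losses, where any amplification is caused by adaptivity alone.

**Our contributions.** Let $A=(1-\beta_2)T$, let $M$ bound the initial loss, and put
$$\Lambda=\min\{M,\ M^{1/3}A^{2/3}\}.$$
First, we show that for $A\le M$ adaptivity multiplies the SGD bound by $O(e^{O(\Lambda)})$ (Theorem 1). Second, we show that the dependence on $\beta_2$ then saturates: for small steps, the exponent is $O(M+\sqrt{M\log(2+A)})$ (Theorem 2). Third, we prove matching lower bounds, both for stability (Theorem 3) and for the generalization error itself (Theorem 4). Thus, for large $M$, the exponent varies with $\beta_2$ in the range
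$$\frac1{T\sqrt M}\ \lesssim\ 1-\beta_2\ \lesssim\ \frac MT .$$
Finally, we apply the results to one epoch with the tuning $\eta=T^{-1/2}$, $\beta_2=1-1/T$. The stability is $n^{-1/2+o(1)}$ or better when $M=o(\log^3n)$, and it is $\Omega(1)$ once $M\ge C\log^3n$.

## 2 Related Work

**Convergence.** Adam can fail to converge on convex problems [4], whereas the tuning $\eta\asymp T^{-1/2}$, $\beta_2=1-1/T$ gives the usual rate [5]. Its small-step limit is an ordinary differential equation [6], which we use for Theorem 4. Wang and Ning [7] showed that state-dependent second moments can sustain motion along degenerate directions in continuous-time AdamW. Our example also uses state-dependent second moments, but it has no weight decay and concerns sensitivity to the data.

**Stability.** Uniform stability is due to Bousquet and Elisseeff [8]. We take the coupling of two runs and the use of co-coercivity from Hardt et al. [2]. The closest work is [1], from which we take the joint analysis of the iterate and the second moment. It allows non-convex losses. With a constant step size, its one-step inequalities give a factor $\exp(O(\eta T+A))$. Huang et al. [9] obtained a bound exponential in $T$ for a square-root-free Adam, and an $O(1/n)$ bound for a modified method with steps $O(1/T)$. Positive results are also known for momentum [10] and for a fixed preconditioner [11].

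Exponential instability on smooth convex losses was proved for Nesterov's method by Attia and Koren [12] and for mirror descent by Vansover-Hager et al. [13]. As in [13], our trajectory advances in one direction while a transverse perturbation grows. We know of no earlier matching bounds in terms of $\beta_2$ and the initial loss.

**Generalization.** Wilson et al. [14] and Zou et al. [15] exhibited particular problems on which adaptive methods select worse predictors than gradient descent. We instead determine the worst case over a class of losses as a function of the hyperparameters.

## 3 Preliminaries

### 3.1 Adaptive optimization methods

Let $S=(z_1,\dots,z_n)$ with $n\ge3$, and let $F_S(x)=\frac1n\sum_if(x,z_i)$. As in [1], we study Adam with $\beta_1=0$ and no bias correction, that is, RMSProp. Write $\beta=\beta_2$ and $\alpha=1-\beta>0$. Starting from $x_1=v_1=0$, draw independent uniform indices $i_t$ and set
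$$g_t=\nabla f(x_t,z_{i_t}),\qquad v_{t+1}=\beta v_t+\alpha g_t^2,\qquad x_{t+1}=x_t-\eta\frac{g_t}{\sqrt{v_{t+1}+\epsilon}}.$$
Operations on vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. We assume that for every $z$:

1. $f(\cdot,z)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^d$.
2. $f(\cdot,z)\ge0$ and $f(0,z)\le M$.

Rescaling $x$ and $f$ gives $L=\epsilon=1$ and replaces $(\eta,G,M)$ by $(\eta L/\sqrt\epsilon,\ G/\sqrt\epsilon,\ LM/\epsilon)$. We use these units throughout. The letters $c$ and $C$ denote small and large positive constants that depend only on the rescaled $G$.

Put $\tau=\eta T$ and $A=\alpha T$. Our standing regime is
$$\alpha\le\eta\le c,\qquad 1\le M\le\tau\le n,\qquad \eta^2T+\eta\log n\le M.\tag{R}$$

### 3.2 Algorithmic stability

Let $S$ and $S'$ differ in one example. Let $X_t=(x_t,v_t)$ and $X_t'=(x_t',v_t')$ be the two runs with the same indices. Define
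$$\mathrm{Stab}=\sup\ \mathbb E\,|f(x_{T+1},z)-f(x'_{T+1},z)|,$$
where the supremum is over $d$, all losses satisfying assumptions 1 and 2, and all $S,S',z$. For an i.i.d. sample with population loss $F$, the expected generalization error is
$$\mathcal E_{gen}=\mathbb E[F(x_{T+1})-F_S(x_{T+1})].$$
It satisfies $|\mathcal E_{gen}|\le\mathrm{Stab}$, and for SGD the corresponding stability is at most $2G^2\tau/n$ [2].

## 4 Stability of adaptive optimization methods on convex losses

Every $v_t$ lies in $\mathcal V=\{v\ge0:\sum_jv_j\le G^2\}$. Let $P(v)=(1+v)^{-1/2}$, and let $\Phi_z$ be the update of the state $(x,v)$ on example $z$. For $w\in\mathcal V$ and a parameter $\rho\in[1,\eta/\alpha]$, define
$$\|(\delta,\sigma)\|_w^2=\langle\delta,\delta/P(w)\rangle+K|\sigma|^2,\qquad K=\frac{\rho\eta}{8G^2\alpha}.$$
The weight $K$ is chosen so that the contraction supplied by convexity pays for the change in the second moment.

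**Lemma 1.** *Let $X=(x,v)$ and $X'=(x',v')$ be states with $v,v'\in\mathcal V$, and let $z$ be uniform on $S$. Then*
$$\mathbb E\|\Phi_zX-\Phi_zX'\|_w^2\le(1+C\lambda)\|X-X'\|_w^2-c\eta|v-v'|^2,$$
*where*
$$\lambda=(\rho-1)\alpha+\eta|v-w|^2+\eta\alpha^2+\frac{\eta}{\rho^2}|\nabla F_S(x')|^2.$$

The proof is in Appendix A. Only the *mean* gradient appears in $\lambda$, and its total contribution is limited by the available decrease in the loss.

**Lemma 2.** *Under (R), with probability at least $1-1/n$ we have $\sum_{t\le T}\eta|\nabla F_S(x_t)|^2\le CM$.*

Taking $w=v_t$ gives a total exponent of order $\rho A+M/\rho^2$. Optimizing $\rho$ yields our first bound.

**Theorem 1.** *Under (R),*
$$\mathrm{Stab}\le C\,\frac\tau n\exp\big(C(A+M^{1/3}A^{2/3})\big).$$

Lemma 2 and Theorem 1 are proved in Appendix B. The term $A$ is the cost of changing the norm at every step. To remove it, we take $w$ from the deterministic trajectory
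$$\bar X_t=(y_t,w_t),\qquad \bar X_1=0,\qquad \bar X_{t+1}=\frac1n\sum_i\Phi_{z_i}\bar X_t .$$
Convexity forces the second moment of this trajectory to have small total variation.

**Lemma 3.** *Let $\Gamma=M+\sqrt{M\log(2+A)}$. If (R) holds and $\eta^2T\le1$, then $\sum_{t\le T}|w_{t+1}-w_t|\le C\Gamma$.*

**Theorem 2.** *If (R) holds and $\eta^2T\log n\le e^{-C\Gamma}$, then*
$$\mathrm{Stab}\le C\,\frac\tau n\,e^{C\Gamma}.$$

The proofs are in Appendices C and D.

## 5 Instability of adaptive optimization methods on convex losses

We now show that the exponent $\Lambda$ is attained.

**Theorem 3.** *If (R) holds and $\eta^2T\log(nT)\le cM$, then*
$$\mathrm{Stab}\ge c\min\Big\{\frac\tau n\,e^{c\Lambda},\ \frac Tn,\ 1\Big\}.$$
*This holds with $d=4$, even if the absolute value in the definition of $\mathrm{Stab}$ is moved outside the expectation.*

The term $T/n$ accounts for the chance that the replaced example is ever drawn. The proof is in Appendix E.

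**Remark 1.** Informally, the example has four orthogonal directions. The first carries a mean gradient $\gamma$, the second carries gradient noise, the third has curvature of order one, and the fourth has small curvature $h^2$. A displacement $s$ in the fourth direction changes the mean gradient by only $h^2s$. It changes individual gradients by $\pm hs$, however, with a sign that matches the noise. Squaring converts this into an imbalance $V$ in the second moment, which steers the mean gradient into the fourth direction:
$$\Delta s\approx\eta(\gamma V-h^2s),\qquad \Delta V\approx\alpha(hs-V).$$
The initial loss permits $\eta\gamma^2T\asymp M$. Optimizing $h$ then gives a growth rate of order $\Lambda/T$.

Instability alone does not imply poor generalization. The next theorem, proved in Appendix F, shows that here the generalization error is amplified as well.

**Theorem 4.** *Fix $1\le M\le\tau$ and $0<A\le\tau$, and use $\eta=\tau/T$ and $\beta_2=1-A/T$. There are a loss on $\mathbb R^4$ satisfying assumptions 1 and 2 and a distribution on four examples such that*
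$$\lim_{n\to\infty}\lim_{T\to\infty}n\,\mathcal E_{gen}\ \ge\ c\,\tau e^{c\Lambda}.$$

Combining the bounds gives the law stated in the abstract.

**Corollary 1.** *Assume (R), $A\le e^M$, and $\max\{\eta^2T\log(nT),\ \tau/n\}\le e^{-CM}$. Then*
$$c\,\frac\tau n\,e^{c\Lambda}\le\mathrm{Stab}\le C\,\frac\tau n\,e^{C\Lambda}.$$
*In particular, Theorem 4 is sharp up to its constants when $A\le e^M$.*

*Proof.* If $A\le M$, then $A\le\Lambda$ and Theorem 1 applies. If $M\le A\le e^M$, then $\Gamma\le CM=C\Lambda$ and Theorem 2 applies. Since $\eta\le\eta^2T\le e^{-CM}$ and $\tau/n\le e^{-CM}$, the first term attains the minimum in Theorem 3. ∎

**Corollary 2.** *Let $T=n\to\infty$ and $\eta=n^{-1/2}$.*

*(a) Let $\beta_2=1-1/n$. Then $\mathrm{Stab}\le n^{-1/2+o(1)}$ if $M=o(\log^3n)$, and $\mathrm{Stab}\ge c$ if $M\ge C\log^3n$.*

*(b) Let $M=\sqrt n$ and $1-\beta_2\le\eta$. Then $\mathrm{Stab}=O(n^{-1/2})$ if and only if $1-\beta_2=O(n^{-5/4})$.*

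*Proof.* Apply Theorems 1 and 3, noting that $\mathrm{Stab}$ is nondecreasing in $M$. In (a), $\Lambda=M^{1/3}$. In (b), $\Lambda=n^{1/6}A^{2/3}$. ∎

**Remark 2.** SGD has stability $O(n^{-1/2})$ in both parts of Corollary 2, whatever the initial loss. Part (b) also holds without assumption 2, because Lemma 2 is trivial when $M=\tau$.

## 6 Conclusion

On smooth convex losses, the worst-case stability exponent of adaptivity is $\min\{M,M^{1/3}((1-\beta_2)T)^{2/3}\}$. This confirms that increasing $\beta_2$ helps, as proposed in [1], and shows that the initial loss determines how much it helps.

Our results concern $\beta_1=0$ and $1-\beta_2\le\eta$. As in [1], the constants deteriorate as $\epsilon\to0$. For $A>M$, the matching upper bound requires the smaller steps of Theorem 2. For $A>e^M$, we do not know whether the term $\sqrt{M\log A}$ is necessary.

## A Proof of Lemma 1

In all appendices, a superscript $+$ denotes the value after one step and $\Delta$ denotes the increment. We write $\mathbb E_t$ for expectation given the first $t-1$ indices.

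Let $\delta=x-x'$, $\sigma=v-v'$, $g=\nabla f(x,z)$, $g'=\nabla f(x',z)$, $e=g-g'$ and $D=1/P(w)$. Co-coercivity of convex $1$-smooth functions gives $\langle\delta,e\rangle\ge|e|^2$. Also $|g^2-g'^2|\le2G|e|$.

Put $\pi=P(v)-P(v')=\sigma\int_0^1P'(v'+u\sigma)\,du$. In one step, $v$ and $v'$ move by at most $C\alpha$, and $|\Delta\sigma|\le\alpha(|\sigma|+2G|e|)$. Since $P'$ and $P''$ are bounded,
$$|\pi|\le|\sigma|,\qquad|\pi^+-\pi|\le C\alpha(|\sigma|+|e|).$$
We have $\delta^+=\delta-\eta P(v^+)e-\eta\pi^+g'$, and each entry of $DP(v^+)$ is $1+O(|v-w|+\alpha)$. Expanding the square gives
$$
\begin{aligned}
\langle\delta^+,D\delta^+\rangle\le{}&\langle\delta,D\delta\rangle-2\eta|e|^2+C\eta(|v-w|+\alpha)|\delta||e|\\
&-2\eta\langle\delta,D\pi g'\rangle+C\eta\alpha|\delta||\sigma|+C\eta^2(|e|^2+|\sigma|^2).
\end{aligned}
$$
The vector $\pi$ does not depend on $z$, and $\mathbb Eg'=\nabla F_S(x')$. By Young's inequality and $\eta\le c$,
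$$
\begin{aligned}
\mathbb E\langle\delta^+,D\delta^+\rangle\le{}&\langle\delta,D\delta\rangle-\eta\mathbb E|e|^2+C\eta(|v-w|^2+\alpha^2)|\delta|^2\\
&+C\eta(|\nabla F_S(x')|+\alpha)|\delta||\sigma|+C\eta^2|\sigma|^2.
\end{aligned}\tag{1}
$$
By Cauchy–Schwarz,
$$|\sigma^+|^2\le(\beta|\sigma|+2G\alpha|e|)^2\le(\beta+\rho\alpha)\big(\beta|\sigma|^2+4G^2\alpha|e|^2/\rho\big).$$
Since $\beta+\rho\alpha=1+(\rho-1)\alpha\le2$, it follows that
$$K|\sigma^+|^2\le\big(1+(\rho-1)\alpha-\alpha\big)K|\sigma|^2+\eta|e|^2.\tag{2}$$
Add (1) to the expectation of (2). The terms in $|e|^2$ cancel. As $K\alpha=\rho\eta/(8G^2)$, the cross term in (1) is at most
$$\tfrac14\rho\alpha K|\sigma|^2+C\eta\rho^{-2}(|\nabla F_S(x')|^2+\alpha^2)|\delta|^2.$$
Moreover, $C\eta^2|\sigma|^2\le\frac14\alpha K|\sigma|^2$. The total coefficient of $K|\sigma|^2$ is therefore at most $1+\frac54(\rho-1)\alpha-\frac12\alpha$, which proves the lemma. ∎

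## B Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $b_t=\nabla F_S(x_t)$ and $m_t=\eta\langle b_t,P(v_t)(b_t-g_t)\rangle$. Smoothness and $|P(v_{t+1})-P(v_t)|\le C\alpha\le C\eta$ give
$$F_S(x_{t+1})\le F_S(x_t)-\eta\langle b_t,P(v_t)b_t\rangle+m_t+C\eta^2.\tag{3}$$
Here $\mathbb E_tm_t=0$ and $|m_t|\le2G\eta|b_t|$. Fix $u>0$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-1/n$,
$$\sum_tm_t\le2uG^2\eta^2\sum_t|b_t|^2+\frac{\log n}u.$$
Choose $u=c/\eta$, so that the first term is at most half of $\eta\sum_t\langle b_t,P(v_t)b_t\rangle$. Summing (3) and using $F_S\ge0$ yields $\eta\sum_t|b_t|^2\le C(M+\eta^2T+\eta\log n)\le CM$. ∎

Since $|\nabla F_S-\nabla F_{S'}|\le2G/n$ and $\tau\le n$, Lemma 2 applied to $S'$ gives
$$\sum_t\eta|\nabla F_S(x_t')|^2\le CM\quad\text{with probability at least }1-1/n.\tag{4}$$

**From one step to stability.** The definition of the norm and $\rho\alpha\le\eta$ imply
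$$\|\cdot\|_{w'}^2\le(1+|w'-w|)\|\cdot\|_w^2,\qquad\|\Phi_zX-X\|_w\le C\eta.\tag{5}$$
Let $w_t\in\mathcal V$ be any adapted sequence with $|w_{t+1}-w_t|\le\omega_t$, where $\omega_t$ is deterministic. Put $E_t=\|X_t-X_t'\|_{w_t}$, and let $\lambda_t$ be the quantity in Lemma 1 for $(X_t,X_t',w_t)$.

The two runs use different examples with probability at most $1/n$ per step. By (5), each such step adds at most $C\eta$ to the distance. Lemma 1 and Jensen's inequality give
$$\mathbb E_tE_{t+1}\le e^{C(\lambda_t+\omega_t)}(E_t+C\eta/n).$$
Hence $\mathbb E[E_{T+1}e^{-C\sum_t(\lambda_t+\omega_t)}]\le C\tau/n$. We also always have $|x_{T+1}-x'_{T+1}|\le2G\tau$. Therefore, for any number $Q\ge0$,
$$\Pr\Big(\sum_t(\lambda_t+\omega_t)>Q\Big)\le\frac3n\quad\Longrightarrow\quad\mathbb E|x_{T+1}-x'_{T+1}|\le C\frac\tau ne^{CQ}.\tag{6}$$
Multiplying by $G$ bounds the difference of the losses.

**Proof of Theorem 1.** Take $w_t=v_t$, $\omega_t=C\alpha$ and $\rho=\max\{1,(M/A)^{1/3}\}$. This $\rho$ is admissible because $M/A\le\eta/\alpha$ and $\eta/\alpha\ge1$. By (4), we may apply (6) with
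$$Q=C(\rho A+M/\rho^2)\le C(A+M^{1/3}A^{2/3}).\qquad∎$$

## C Proof of Lemma 3

Let $b_t=\nabla F_S(y_t)$, $P_t=P(w_t)$, $N_t=\langle b_t,P_tb_t\rangle$ and $u_t=w_{t+1}-w_t$. Since $|u_t|\le C\alpha$, we may assume $A\ge1$. We have
$$y_{t+1}-y_t=-\eta(P_tb_t+\zeta_t),\qquad|\zeta_t|\le C\alpha.$$
The computation (3), now without a martingale term, gives $\sum_{t\le T}\eta N_t\le CM$.

Define $e_t\ge0$ by $e_t^2=\frac1n\sum_i|\nabla f(y_{t+1},z_i)-\nabla f(y_t,z_i)|^2$. Then $|b_{t+1}-b_t|\le e_t$, and co-coercivity gives $\langle b_{t+1}-b_t,y_{t+1}-y_t\rangle\ge e_t^2$. Thus
$$\langle b_{t+1},P_tb_{t+1}\rangle\le N_t-\frac{2e_t^2}\eta+C\alpha e_t+e_t^2\le N_t-\frac{e_t^2}\eta+C\eta\alpha^2.$$
Since $P_{t+1}\le(1+|u_t|)P_t$ entrywise,
$$N_{t+1}\le N_t-e_t^2/\eta+|u_t|N_t+C\eta\alpha^2.$$
Subtracting two consecutive updates of $w$ gives $|u_{t+1}|\le\beta|u_t|+2G\alpha e_t$. By convexity of the square, $|u_{t+1}|^2\le\beta|u_t|^2+4G^2\alpha e_t^2$. Consequently
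$$Z_t=N_t+\frac{|u_t|^2}{4G^2\eta\alpha}+\frac1\tau$$
satisfies
$$Z_{t+1}\le Z_t-\frac{|u_t|^2}{4G^2\eta}+|u_t|N_t+C\eta\alpha^2.\tag{7}$$

There is an index $t_0\le\lceil1/\alpha\rceil$ with $\eta N_{t_0}\le CM\alpha$. For this index, $Z_{t_0}\le CM\alpha/\eta$. The steps before $t_0$ contribute at most $C$ to $\sum_t|u_t|$. All sums below run over $t_0\le t\le T$.

We use (7) twice. First, sum it and use $|u_t|N_t\le C\alpha N_t$ to get
$$\sum\frac{|u_t|^2}\alpha\le C\frac\eta\alpha\Big(Z_{t_0}+\alpha\sum N_t+\eta\alpha^2T\Big)\le CM.$$
Hence $\sum\eta Z_t\le CM$.

Second, use $|u_t|N_t\le|u_t|^2/(8G^2\eta)+2G^2\eta N_t^2$ and divide (7) by $Z_t\ge\max\{N_t,1/\tau\}$. This gives
$$\log Z_{t+1}-\log Z_t\le-\frac{|u_t|^2}{8G^2\eta Z_t}+C\eta N_t+C\eta\alpha^2\tau.$$
We have $Z_{t_0}/Z_{T+1}\le CMA$ and $\alpha\tau\le\eta^2T\le1$, so summation yields
$$\sum\frac{|u_t|^2}{\eta Z_t}\le C(M+\log A).$$
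By Cauchy–Schwarz, $\sum|u_t|\le C\sqrt{M(M+\log A)}$. ∎

## D Proof of Theorem 2

Take $\rho=1$, take $w_t$ from $\bar X_t$, and put $\omega_t=|w_{t+1}-w_t|$. By Lemma 3, (4) and (6), it suffices to prove that
$$\sum_t\eta|v_t-w_t|^2\le1\quad\text{with probability at least }1-2/n.$$

Write $X_{t+1}-\bar X_{t+1}=B_t+\zeta_t$, where $B_t=\mathbb E_t(X_{t+1}-\bar X_{t+1})$. By (5), $\|\zeta_t\|_{w_t}\le C\eta$. Let $R_t=\|X_t-\bar X_t\|_{w_t}^2$. Apply Lemma 1 with $X=\bar X_t$, $X'=X_t$ and $w=w_t$, so that its term $\eta|v-w|^2$ vanishes. Jensen's inequality gives
$$\|B_t\|_{w_t}^2\le k_tR_t-c\eta|v_t-w_t|^2,\qquad k_t=1+C\eta\big(\alpha^2+|\nabla F_S(x_t)|^2\big).$$
With $\Pi_t=\prod_{j<t}(1+\omega_j)k_j$, we obtain
$$\frac{R_{t+1}}{\Pi_{t+1}}\le\frac{R_t}{\Pi_t}-\frac{c\eta|v_t-w_t|^2}{k_t\Pi_t}+\frac{2\langle B_t,\zeta_t\rangle_{w_t}}{k_t\Pi_t}+C\eta^2.\tag{8}$$

Stop at the first time when $R_t>\Pi_t$. Before that time, the third term on the right of (8) is a martingale difference bounded by $C\eta$. By the maximal Azuma inequality, with probability at least $1-1/n$ all its stopped partial sums are at most $C\eta\sqrt{T\log n}$.

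On this event, (8) gives $R_t/\Pi_t\le C\eta\sqrt{T\log n}<1$ up to and including the stopping time. The process therefore does not stop by time $T+1$, and
$$\sum_t\eta|v_t-w_t|^2\le C\,\Pi_{T+1}\,\eta\sqrt{T\log n}.$$
By Lemmas 2 and 3, $\Pi_{T+1}\le e^{C\Gamma}$ with probability at least $1-1/n$. The hypothesis of the theorem, with a large enough constant, makes the right side at most $1$. ∎

## E Proof of Theorem 3

### E.1 Construction

Choose a small constant $\kappa\le G/6$, set $B=1000/\kappa^2$, and choose a small constant $c_0$. The constant in the hypothesis of the theorem is chosen last. Since $M\le\tau$, that hypothesis makes $\eta\log(nT)$ as small as we need. Constants in $O(\cdot)$ in this appendix are absolute. Put
$$\rho=B\max\{1,(M/A)^{1/3}\},\qquad\gamma=c_0\sqrt{M/\tau},\qquad h=\gamma/\rho,$$
$$\theta=\kappa\eta,\qquad r=\theta h^2,\qquad m=\min\{1,\alpha/r\}.$$
Direct substitution, with $M/A\le\eta/\alpha$, gives
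$$rT=\kappa c_0^2B^{-2}\Lambda,\qquad\rho m\ge B,\qquad\alpha\rho^2\le B^2\eta.\tag{9}$$

Let $\chi_0=(1,1,1,1)$, $\chi_1=(1,1,-1,-1)$, $\chi_2=(1,-1,1,-1)$ and $\chi_3=\chi_1\chi_2$. These vectors are orthogonal and form a group under coordinatewise multiplication. Write
$$x=a\chi_0+q\chi_1+p\chi_2+s\chi_3,\qquad v=\kappa^2\sum_iV_i\chi_i,\qquad P(v^+)=\sum_iP_i\chi_i.$$
Let $H_b$ be the Huber function with $H_b(0)=0$ and $H_b'(u)=\max\{-b,\min\{u,b\}\}$, and let $H=H_1$. Each loss has the form $f=4\kappa\varphi(a,q,p,s)$. Thus $\nabla f=\kappa\sum_ig_i\chi_i$, where in this appendix $(g_0,\dots,g_3)=\nabla\varphi$. There are three types of example:

- *Regular*, with a sign $\xi=\pm1$: $\ \varphi_\xi=H(M+1+\gamma a)+H(M+1+\xi q)+H(p)+H_h(p+\xi hs)$.
- *Null*: $\ \varphi=0$.
- *Special*, denoted $z_*$: $\ \varphi_*=H((\frac12-s)_+)$.

For small $\kappa$, these losses satisfy assumptions 1 and 2. Let $S$ contain $\lfloor(n-1)/2\rfloor$ regular examples of each sign and one or two null examples. Obtain $S'$ by replacing a null example with $z_*$.

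On $S$, both $x_t$ and $v_t$ stay in the span of $\chi_0,\chi_1$, which is closed under coordinatewise operations. In particular, $s=0$ throughout that run. From now on, all variables refer to the run on $S'$. We condition on the type of every step. The signs $\xi$ at regular steps are then independent and uniform.

### E.2 Deterministic estimates

Put $\bar s=\min\{s,1\}$, $\ell=h\bar s$ and $W=V_3/h$. Let $\nu$ be the first time at which one of the following fails:
$$|\gamma a|\le M,\quad|q|\le M,\quad|V_1|\le h,\quad|p|\le\frac\ell{100},\quad|V_2|\le\frac{\gamma V_3}2+h\ell.\tag{10}$$
We prove by induction that, up to and including time $\nu$,
$$s\ge0,\qquad0\le W\le\min\{3,6ms\},\qquad|V_2|\le2\gamma V_3.\tag{11}$$
These hold at time $1$, and they imply $V_3\le6\ell$. Consider a step from a state satisfying (10) and (11).

**The second moment.** At a regular step,
$$(g_0,g_1,g_2,g_3)=(\gamma,\ \xi,\ p+k,\ \xi hk),\qquad k=H_h'(p+\xi hs)=\xi\ell+\vartheta p$$
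for some $\vartheta\in[0,1]$. Squaring the gradient gives $V_i^+=\beta V_i+\alpha I_i$, where
$$
\begin{aligned}
I_1&=2(g_0g_1+g_2g_3)=2\gamma\xi+O(h^3),\\
I_2&=2(g_0g_2+g_1g_3),\qquad|I_2-2\gamma\xi\ell|\le0.05\gamma\ell,\\
I_3&=2(g_0g_3+g_1g_2)\in[1.9\ell,\ 2.1\ell].
\end{aligned}\tag{12}
$$
At any other step, $\nabla\varphi=(0,0,0,-b)$. Here $b=0$ for a null step and $b=(\frac12-s)_+$ for a special step. In both cases $I_1=I_2=I_3=0$.

In all cases we get $0\le W^+\le3$, $V_3^+\le6\ell$, $|V_2^+|\le2\gamma V_3^+$ and $|V_1^+|\le2h$. At a regular step $\xi I_2\ge0$, so (10) also gives
$$\gamma V_3^++\xi V_2^+\ge\gamma V_3^+/2-h\ell.\tag{13}$$

**The preconditioner.** The sum $\sum_i|V_i^+|$ is bounded by an absolute constant, so we may expand $(1+\kappa^2\sum_iV_i^+\chi_i)^{-1/2}$ in a power series. For $\{i,j,l\}=\{1,2,3\}$, every monomial contributing to $\chi_i$ is divisible by $V_i^+$ or by $V_j^+V_l^+$. Hence $P_0\in[\frac12,1]$ and
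$$
\begin{gathered}
P_0=1+O(\kappa^2),\qquad P_1=O(\kappa^2h),\\
P_2=-\tfrac{\kappa^2}2V_2^++O(\kappa^4\gamma V_3^+),\qquad P_3=-\tfrac{\kappa^2}2V_3^++O(\kappa^4V_3^+).
\end{gathered}\tag{14}
$$

**The coordinate $s$.** At a regular step, $\Delta s=-\theta(P_0g_3+P_1g_2+P_2\xi+P_3\gamma)$. By (13) and (14),
$$\Delta s\ge\theta\big(\kappa^2\gamma V_3^+/8-2h\ell\big)=r\big(\kappa^2\rho W^+/8-2\bar s\big).\tag{15}$$
In particular, $s^+\ge(1-2r)s$ and $\ell^+\ge(1-2r)\ell$. At any other step,
$$(\Delta a,\Delta q,\Delta p,\Delta s)=\theta b\,(P_3,P_2,P_1,P_0),\qquad W^+=\beta W.\tag{16}$$

It remains to check $W^+\le6ms^+$ at regular steps.

*Case 1: $W\le5ms$.* Since $\alpha=m\max\{\alpha,r\}\le m\eta$, we have $W^+\le(5+2.1\eta)ms\le6ms^+$.

*Case 2: $W>5ms$.* Then $W^+\ge4ms$, so (9) and (15) give $\Delta s\ge rs$. Also $\Delta W\le\alpha(2.1s-W)$. This is nonpositive if $m=1$, and at most $2.1mrs$ otherwise. Hence $\Delta W\le6m\Delta s$.

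This proves (11).

### E.3 The bounds (10) persist

We show that $\Pr(\nu\le T+1)\le T^{-4}$, for any sequence of step types. Each estimate below applies up to and including time $\min\{\nu,T+1\}$.

**The bound on $a$.** By (14) and (16), $\Delta a=O(\theta\gamma)$. Thus $|\gamma a|=O(c_0^2M)$, which is at most $M$.

**The bound on $q$.** At a regular step, $\Delta q=-\theta(P_0\xi+P_1\gamma+P_2g_3+P_3g_2)$. Replacing $P_0$ by its value before the step changes it by $O(\alpha)$. Thus $q$ is a martingale with increments at most $\theta$, plus an error $O(\theta T(\alpha+\gamma^2))$. This error also covers the steps (16), and it is at most $M/2$. By Azuma's inequality, the failure probability is at most $2\exp(-M^2/(8\eta^2T))$.

**The bound on $V_1$.** By (12), $V_1$ is $O(h^3)$ plus a weighted sum of independent signs whose squared weights total at most $4\alpha\gamma^2$. By Hoeffding's inequality and (9), the failure probability is at most $2Te^{-c/\eta}$.

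**The bound on $p$.** We use Lemma 4 of Appendix G with $u=p$, $d=\ell/100$ and $\delta=10^{-3}$. At a regular step,
$$\Delta p=-\theta(P_0g_2+P_1g_3+P_2\gamma+P_3\xi)=-\theta\big(\xi\ell+(1+\vartheta)p\big)+O(\theta\kappa^2\ell).$$
Therefore
$$p^+=(1-1.5\theta)p-\theta\ell\xi+e,\qquad|e|\le0.6\theta d.$$
The required inequality for $d$ holds because
$$d^+\ge(1-2r)d\ge(1-0.2\theta)d\ge(1-1.5\theta)d+\delta\theta\ell+2|e|.$$
At any other step, $p^+=p+e$ with $e=\theta bP_1$. If $b>0$, then $s^+<1$, so $\Delta d=h\theta bP_0/100\ge2|e|$. The lemma applies with $\varrho=200\theta$.

**The bound on $V_2$.** Use Lemma 4 with $u=V_2$, $d=\gamma V_3/2+h\ell$, $\lambda_t=\beta$ and $\delta=10^{-3}$. At a regular step, (12) gives $\omega=2\alpha\gamma\ell$ and $|e|\le0.05\alpha\gamma\ell$. Since $rh\le\alpha\gamma/B$ by (9),
$$d^+\ge\beta d+0.95\alpha\gamma\ell-2rh\ell\ge\beta d+\delta|\omega|+2|e|.$$
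At any other step, $\omega=e=0$ and $d^+\ge\beta d$. Finally $|\omega|\le2\alpha\rho d$, so the lemma applies with $\varrho=4\alpha\rho\le C\eta$.

The total failure probability is at most $CT^2e^{-c/\eta}+2e^{-M^2/(8\eta^2T)}$. By the hypothesis of the theorem, this is at most $T^{-4}$.

### E.4 Growth of the perturbation

Suppose $\nu>T+1$, and let $Y=s+2(r/\alpha)W$. By (11), $s\le Y\le13s$. By (9), $\rho\ge B\max\{1,r/\alpha\}$. At a regular step, (12) and (15) therefore give
$$\Delta Y\ge r\big(1.8\bar s+(\kappa^2\rho/16-2)W\big)\ge r\big(\bar s+2(r/\alpha)W\big)\ge r\min\{Y,1\}.$$
At any other step, (11) and (16) give $Y^+\ge(1-12r)Y+\theta b/2$. At a special step, either $b\ge\frac14$ or $Y^+\ge s>\frac14$.

Let $N$ count the special steps among the first $\lfloor T/2\rfloor$ steps, and let $J$ count all non-regular steps. Iterating these inequalities gives
$$Y_{T+1}\ge(1-12r)^J\min\Big\{\frac14,\ \frac{N\theta}8(1+r)^{T/2-J}\Big\}.\tag{17}$$

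We now average over the step types. Put $p_*=\min\{1,T/n\}$ and $n_*=\max\{1,T/n\}$. The Paley–Zygmund inequality for the binomial variable $N$ gives $\Pr(N\ge n_*/6)\ge cp_*$. Since $\mathbb EJ\le2p_*n_*$, Markov's inequality shows that
$$N\ge n_*/6\quad\text{and}\quad J\le Cn_*$$
hold together with probability at least $cp_*$. On this event $rJ\le C$, because $rT\le M\le n$. If also $\nu>T+1$, then (9) and (17) give
$$s_{T+1}\ge c\min\{1,\ n_*\eta e^{c\Lambda}\}.$$

The difference of the test losses is
$$f(x_{T+1},z_*)-f(x'_{T+1},z_*)=4\kappa\big(\varphi_*(0)-\varphi_*(s_{T+1})\big).$$
It is at least $\kappa\min\{s_{T+1},\frac14\}\ge0$ when $\nu>T+1$. It vanishes when there is no special step, and it is always at least $-C\tau$. A special step occurs with probability at most $p_*$. The expected difference is thus at least
$$cp_*\min\{1,n_*\eta e^{c\Lambda}\}-Cp_*\eta T^{-3}.$$
Since $T\ge1/\eta$ is large, the second term is at most half the first. As $p_*n_*\eta=\tau/n$, the theorem follows. ∎

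## F Proof of Theorem 4

Use the parameters of Appendix E. The numbers $\gamma,h,\rho,m$ and $R=rT$ do not depend on $T$ or $n$. An example is now a uniform pair $(\xi,y)\in\{\pm1\}^2$, with loss
$$f=4\kappa\big(\varphi_\xi+H(2-ys)\big).$$
Assumptions 1 and 2 hold for small $\kappa$.

**The limit $T\to\infty$.** Fix $S$. One update has the form $X^+=X+T^{-1}\Psi(X,z)+O(T^{-2})$, with $\Psi$ bounded and Lipschitz on $\mathbb R^4\times\mathcal V$. By Doob's and Gronwall's inequalities, $X_{T+1}$ converges in probability to the time-one solution of
$$\dot x=-\tau P(v)\nabla F_S(x),\qquad\dot v=A\Big(\frac1n\sum_i\nabla f(x,z_i)^2-v\Big),\qquad x(0)=v(0)=0.$$
Since $|x_{T+1}|\le G\tau$, the expected losses converge too.

**The limit $n\to\infty$.** The equation depends on $S$ only through the empirical means $\mu=(\mu_1,\mu_2,\mu_3)$ of $(\xi,y,\xi y)$. At $\mu=0$, its solution has
$$q=p=s=V_1=V_2=V_3=0,\qquad|\gamma a|<M.$$
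All four losses are polynomials near this path. Hence the solution is smooth in $\mu$ near $0$, and there
$$F(x)-F_S(x)=4\kappa\big(\mu_2s-\mu_1(q+hps)\big).$$
We have $\mathbb E\mu\mu^\top=I/n$ and $\mathbb E|\mu|^3=O(n^{-3/2})$. Also, $\mu$ leaves any fixed neighborhood of $0$ with exponentially small probability. Therefore
$$\lim_n\lim_Tn\,\mathcal E_{gen}=4\kappa\Big(\frac{\partial s(1)}{\partial\mu_2}-\frac{\partial q(1)}{\partial\mu_1}\Big)\Big|_{\mu=0}.\tag{18}$$

**The two derivatives.** Along the path for $\mu=0$, let $\psi=\kappa^2P_0^3/2\in[\kappa^2/4,\kappa^2/2]$. We reuse the names of the variables for their derivatives with respect to $\mu$, which all start at zero.

Differentiation in $\mu_1$ gives
$$\dot q=-\kappa\tau(P_0-\psi\gamma V_1),\qquad\dot V_1=A(2\gamma-V_1).$$
Thus $V_1\le2\gamma$ and $q(1)\le0$.

Differentiation in $\mu_2$ gives
$$\dot s=\kappa\tau\big(P_0(1-h^2s)+\psi\gamma V_3\big),\qquad\dot V_3=A\big(2h(1+\gamma h)s-2\gamma-V_3\big).$$
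Substitute $V_3(u)=hW(u)-2\gamma(1-e^{-Au})$. The system becomes
$$\dot s=j(u)+R(\psi\rho W-P_0s),\qquad\dot W=A\big(2(1+\gamma h)s-W\big),$$
where $j(u)\ge\kappa\tau/2$. Its off-diagonal coefficients are positive, so $s,W\ge0$.

Whenever $W=6ms$, (9) gives $\dot s>Rs$. At such a point, $\dot W\le A(2.1s-W)\le6mRs$, because $m=\min\{1,A/R\}$. Hence $W\le6ms$ throughout. The quantity $Y=s+2(R/A)W$ thus satisfies $Y\le13s$ and, by (9),
$$\dot Y\ge\frac{\kappa\tau}2+R\big(3s+(\kappa^2\rho/4-2)W\big)\ge\frac{\kappa\tau}2+RY.$$
Consequently
$$s(1)\ge\frac{\kappa\tau}{26}\cdot\frac{e^R-1}R\ge\frac{\kappa\tau}{26}e^{R/2}.$$
Together with (9) and (18), this proves the theorem. ∎

## G Supportive lemma

**Lemma 4.** *Let $\xi_t$ be independent uniform signs, and let $\nu$ be a stopping time for $\mathcal F_t=\sigma(\xi_j:j<t)$. Let $\lambda_t\in(0,1]$ be deterministic and let $\delta,\varrho>0$. Let $u_t$, $\omega_t$ and $d_t\ge0$ be $\mathcal F_t$-measurable, with $u_1=0$. Suppose that for $t<\nu$,*
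$$u_{t+1}=\lambda_tu_t+\omega_t\xi_t+e_t,\qquad d_{t+1}\ge\lambda_td_t+\delta|\omega_t|+2|e_t|,\qquad|\omega_t|\le\varrho\lambda_td_t.$$
*Then, with probability at least $1-2(T+1)^2e^{-\delta/(8\varrho)}$, we have $|u_t|\le d_t$ for all $t\le\min\{\nu,T+1\}$.*

*Proof.* Define $m_1=0$ and $m_{t+1}=\lambda_tm_t+\omega_t\xi_t$. By induction, $|u_t-m_t|\le d_t/2$ for $t\le\nu$. Put $Z_t=m_t/d_t$. If $d_t=0$, then $m_t=0$, and we use the convention $0/0=0$. For $t<\nu$, let
$$a_t=\frac{\delta|\omega_t|}{\lambda_td_t+\delta|\omega_t|}\le\min\{1,\delta\varrho\}.$$
Then $|Z_{t+1}|\le|(1-a_t)Z_t+a_t\,\mathrm{sign}(\omega_t)\,\xi_t/\delta|$.

Set $k=\delta/(2\varrho)$ and $Q=e^{\delta/(8\varrho)}$. By log-convexity of $\cosh$,
$$
\begin{aligned}
\mathbb E_t\cosh(kZ_{t+1})&\le\cosh\big(k(1-a_t)Z_t\big)\,e^{k^2a_t^2/(2\delta^2)}\\
&\le\cosh(kZ_t)^{1-a_t}Q^{a_t}\le\cosh(kZ_t)+Q.
\end{aligned}
$$
Hence $\mathbb E\cosh(kZ_{t\wedge\nu})\le tQ$. By Markov's inequality,
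$$\Pr\big(|Z_{t\wedge\nu}|>\tfrac12\big)\le2tQe^{-k/2}=2te^{-\delta/(8\varrho)}.$$
A union bound over $t\le T+1$ completes the proof. ∎
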